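# SQUARED HESSIAN METRICS WITH SHORT GEODESICS ON BOUNDED CONVEX SETS AND APPLICATIONS TO CENTRAL PATHS.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesics of the squared Hessian metric of a Legendre function are the central paths of linear objectives. We ask how short they can be made, in a norm of the ambient space, by choosing the Legendre function. Fix a bounded open convex subset of $\mathbb R^n$, $n\ge2$, a base point in it and a norm. We prove that the infimum, over all Legendre functions, of the supremum of the lengths of the geodesic rays from the base point equals the value of a game in which a player chases the exposed faces of the set. The infimum is approached by smooth barriers all of whose geodesics have finite length. If the set lies within distance $R$ of the base point, known results on convex body chasing then bound it by $nR$ in every norm and by $C\sqrt n\,R$ in the Euclidean norm. The cube shows that the first bound is attained and that the second has the right order. For polytopes we compute the infimum by a finite recursion over the faces.

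*2020 Mathematics Subject Classification.* 90C25, 90C51, 52A41, 53C22, 68W27.

*Key words and phrases.* Legendre functions, squared Hessian metrics, central paths, rectifiable curves, convex body chasing.

## 1. INTRODUCTION.

A common way to handle a convex constraint $\Omega$ is to choose a Legendre function $g$ for it and to let $g$ keep all trajectories in the interior. Hermosilla [10] studied the Riemannian metric given by the square of the Hessian of $g$. This metric is flat, and its geodesics are exactly the central paths of linear objective functions. When $\Omega$ is bounded the metric is complete, so every nonconstant geodesic has infinite Riemannian length. Seen from the ambient space, however, a geodesic is a bounded curve, and its ambient length is the distance travelled by a method that follows it.

In this paper we ask how small this length can be made by a good choice of $g$. The difficulty is that one function has to serve all linear objectives at once.

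For a given $g$ the behavior can be bad. Bolte and Pauwels [5, Corollary 11] constructed a Legendre function on a square with a central path that does not converge. For the logarithmic barrier, redundant constraints can force the central path to pass near every vertex of a Klee–Minty cube [8]. On the positive side, convergence is known under additional assumptions on $g$ [2, 11], and for self-concordant barriers the length has been estimated in the Hessian metric [14]. To the best of our knowledge, the best ambient length achievable on a given convex set has not been studied.

We determine it for every bounded open convex set, every base point and every norm. The answer, given in Theorem 3.1, is the value of a game. An adversary announces linear objectives, and a player must move to a maximizer of each. After every move the player may prescribe how close the next objective has to be. Any Legendre function yields a strategy. The main work is the converse: we integrate an arbitrary strategy into a smooth barrier, with an arbitrarily small loss. Every geodesic of this barrier, through any point, has finite length.

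The game can be analyzed without reference to barriers. Let $R$ be the largest distance from the base point to a point of $\overline\Omega$. For strictly convex sets the value is $R$. For polytopes it is given by a finite recursion, and in the Euclidean norm it is at most $\sqrt n\,R$, whatever the number of facets, with equality for the cube and its center.

For general sets we compare the game with nested convex body chasing, a problem from online computation [9, 3]. We show that in the $\ell_p$ norms the two problems have the same worst case, up to a shift of the dimension by two. The bounds of [6, 7, 17] then give the order of the shortest central paths in each of these norms.

Several ingredients come from earlier work. The Gaussian smoothing of a support function is used in [1, 4], and our estimate for it adapts the Steiner point argument of [6]. Trajectories that shadow the faces of a polytope appear in [12], and the lower bound for the cube is the argument of [9]. We use partitions of unity as in Michael's selection theorem [13]. Building a convex function from nested smooth bodies is the method of [5]. Finally, Theorem 3.1 is reminiscent of the way iterated oscillations measure absolutely convergent series of continuous functions [16]. Here the terms of the series must in addition come from gradients of convex functions.

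We do not claim that our barriers are self-concordant or cheap to evaluate, or that the infimum is attained.

**1.1. Notation.** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\mathbb B$ for the open unit ball and $\mathbb S$ for the unit sphere. For matrices, $|\cdot|$ is the operator norm. Lengths and distances are measured in a fixed but arbitrary norm $\|\cdot\|$. The closed unit ball of the $\ell_p$ norm of $\mathbb R^n$ is $B_p^n$. A function is *sublinear* if it is convex and positively homogeneous of degree one.

Throughout, $n\ge2$, $\Omega\subseteq\mathbb R^n$ is nonempty, bounded, open and convex, $x_0\in\Omega$ and $K=\overline\Omega$. We set
$$h(y)=\max_{x\in K}\langle x,y\rangle,\qquad F(y)=\{x\in K\mid \langle x,y\rangle=h(y)\},\qquad R=\max_{x\in K}\|x-x_0\|.$$
The map $F$ is upper semicontinuous, that is, $\{y\mid F(y)\subseteq\mathcal O\}$ is open whenever $\mathcal O$ is open.

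## 2. PRELIMINARIES.

**2.1. Squared Hessian metrics.** Let $\mathcal G(\Omega)$ be the class of Legendre functions $g$, in the sense of [15, Section 26], such that $\operatorname{int}(\operatorname{dom}g)=\Omega$, $g\in\mathcal C^3(\Omega)$ and $\nabla^2g$ is positive-definite on $\Omega$. We call $g$ a *barrier* if in addition it tends to $+\infty$ at the boundary of $\Omega$.

Since $\Omega$ is bounded, the conjugate $g^*$ is finite everywhere. Hence $\nabla g:\Omega\to\mathbb R^n$ is a diffeomorphism with inverse $\nabla g^*$. The squared Hessian metric $\langle\nabla^2g(x)u,\nabla^2g(x)v\rangle$ is the pull-back of the Euclidean metric by $\nabla g$. It is therefore complete, and its unit speed geodesics are
$$X_{x,d}(t)=\nabla g^*(\nabla g(x)+td),\qquad x\in\Omega,\ d\in\mathbb S,\ t\in\mathbb R.$$
For $t>0$, the point $X_{x,d}(t)$ maximizes $\langle d,\cdot\rangle-\frac1tD_g(\cdot,x)$, where $D_g$ is the Bregman distance of $g$. For these facts see [10, Section 3].

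**Lemma 2.1.** *Let $g\in\mathcal G(\Omega)$, $y\in\mathbb R^n$ and $d\ne0$. The distance from $\nabla g^*(y+td)$ to $F(d)$ tends to zero as $t\to+\infty$.*

*Proof.* Write $X(t)=\nabla g^*(y+td)$ and let $z\in\Omega$. By monotonicity of $\nabla g$,
$$\langle y+td-\nabla g(z),X(t)-z\rangle\ge0.$$
Divide by $t$. As $X$ is bounded, every cluster point $\bar x$ satisfies $\langle d,\bar x\rangle\ge\langle d,z\rangle$. Since $z$ is arbitrary, $\bar x\in F(d)$. $\square$

We shall construct $g$ through its conjugate.

**Lemma 2.2.** *Let $\varphi\in\mathcal C^\infty(\mathbb R^n)$ have positive-definite Hessian, and suppose that $\varphi(td)/t\to h(d)$ as $t\to+\infty$ for every $d\in\mathbb S$. Then $g=\varphi^*$ belongs to $\mathcal G(\Omega)\cap\mathcal C^\infty(\Omega)$. If moreover $th(d)-\varphi(td)\to+\infty$ for every $d\in\mathbb S$, then $g$ is a barrier.*

*Proof.* The support function of $\operatorname{dom}g$ is the recession function of $\varphi$ [15, Theorem 13.3], which is $h$. So $\operatorname{int}(\operatorname{dom}g)=\Omega$. By [15, Theorem 26.5], $g$ is a Legendre function and $\nabla g=(\nabla\varphi)^{-1}$. The inverse function theorem gives the first claim.

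A boundary point $x$ lies in $F(d)$ for some $d\in\mathbb S$, and then $g(x)\ge th(d)-\varphi(td)$ for all $t$. Under the last hypothesis $g(x)=+\infty$, and we conclude by lower semicontinuity. $\square$

**2.2. Nested convex body chasing.** Let $D\subseteq\mathbb R^m$ be compact and convex, and let $z_0\in D$. A *chasing rule* receives, one at a time, nonempty compact convex sets $D\supseteq C_1\supseteq C_2\supseteq\cdots$. It answers with points $z_k\in C_k$ that depend only on $C_1,\dots,C_k$. We set
$$\operatorname{ch}(D,z_0)=\inf_{\text{rules}}\ \sup_{(C_k)}\ \sum_{k\ge1}\|z_k-z_{k-1}\|.$$
Randomization does not help, since a rule may answer with its expected position. The following known bounds are used only in Corollary 5.2.

**Theorem 2.1.** *Suppose that $D\subseteq\mathbb R^m$ lies within distance $r$ of $z_0$.*

a. *In every norm, $\operatorname{ch}(D,z_0)\le mr$* [17].

b. *In the $\ell_p$ norm with $1\le p\le2$, $\operatorname{ch}(D,z_0)\le C_p\sqrt m\,r$, where $C_p$ depends at most on $p$* [7].

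c. *In the $\ell_p$ norm with $1\le p\le\infty$, $\operatorname{ch}(B^m_p,0)\ge c\max\{\sqrt m,m^{1-1/p}\}$ for an absolute constant $c>0$* [6, Lemmas 1.1 and 5.4].

The first two results are stated in their sources as competitive ratios. They take the form above because a finite nested sequence, known in advance, can be served at cost at most $r$. For $p=2$, the preprint [7] removes a factor $\sqrt{\log m}$ from the bound of [6].

## 3. GEODESIC RAYS AND A GAME ON THE FACES.

**3.1. Basic definitions.** We first name the quantity that we want to compute.

**Definition 3.1.** *For $g\in\mathcal G(\Omega)$ and $x\in\Omega$ we set*
$$\ell_g(x)=\sup_{d\in\mathbb S}\int_0^{\infty}\|\dot X_{x,d}(t)\|\,dt,\qquad \lambda(\Omega,x_0)=\inf_{g\in\mathcal G(\Omega)}\ell_g(x_0).$$

The next definition involves only the faces of $K$.

**Definition 3.2.** *The face chasing game starts from $x_0$ and $U_0=\mathbb S$. In round $k\ge1$ the adversary chooses $d_k\in U_{k-1}$. The player then chooses a point $x_k\in F(d_k)$ and a relatively open set $U_k\subseteq\mathbb S$ with $d_k\in U_k\subseteq U_{k-1}$.*

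*A strategy specifies $(x_k,U_k)$ as a function of $(d_1,\dots,d_k)$. Its cost is the supremum of $\sum_{k\ge1}\|x_k-x_{k-1}\|$ over all legal plays. The value $V(\Omega,x_0)$ is the infimum of the costs of all strategies.*

**Remark 3.1.** If $K$ is strictly convex, then $F$ is single-valued and continuous on $\mathbb S$. The player can choose the sets $U_k$ so small that all the moves after the first have arbitrarily small total cost. The adversary can request any boundary point in the first round. Hence $V(\Omega,x_0)=R$.

**3.2. Main result.** The two definitions lead to the same number.

**Theorem 3.1.** *Let $\Omega\subseteq\mathbb R^n$, $n\ge2$, be a bounded open convex set and let $x_0\in\Omega$. In every norm,*
$$\lambda(\Omega,x_0)=V(\Omega,x_0)<+\infty.$$
*Moreover, for every $\varepsilon>0$ there is a barrier $g\in\mathcal G(\Omega)\cap\mathcal C^\infty(\Omega)$ such that*

a. *$\ell_g(x_0)\le V(\Omega,x_0)+\varepsilon$;*

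b. *$\ell_g$ is bounded on every compact subset of $\Omega$. In particular, every geodesic has finite length and has a limit at both ends.*

One inequality is short. The other is proved in Section 4.

**Proposition 3.1.** *For every $g\in\mathcal G(\Omega)$ we have $V(\Omega,x_0)\le\ell_g(x_0)$.*

*Proof.* Fix $\varepsilon>0$, write $X_d=X_{x_0,d}$ and set $T_0=0$. Given $d_k$, the player uses Lemma 2.1 to choose $T_k>T_{k-1}$ and $x_k\in F(d_k)$ with $\|X_{d_k}(T_k)-x_k\|<\varepsilon2^{-k}$. The player then takes
$$U_k=\{d\in U_{k-1}\mid \|X_d(T_k)-x_k\|<\varepsilon2^{-k}\},$$
which is open and contains $d_k$. In any play, $d_m\in U_k$ for all $k\le m$. Therefore
$$\sum_{k=1}^m\|x_k-x_{k-1}\|\le\sum_{k=1}^m\|X_{d_m}(T_k)-X_{d_m}(T_{k-1})\|+2\varepsilon\le\ell_g(x_0)+2\varepsilon.\qquad\square$$

**Remark 3.2.** The restriction to compact subsets in Theorem 3.1.b cannot be removed in general. Let $w:[0,\pi/4]\to\mathbb R$ be continuous with infinite variation. Let $K\subseteq\mathbb R^3$ be the convex hull of the curve $c(s)=(\cos s,\sin s,w(s))$. This curve is not planar, so $K$ has nonempty interior, and $F(\cos s,\sin s,0)=\{c(s)\}$.

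Take any $g\in\mathcal G(\operatorname{int}K)$ and consider the geodesic ray $t\mapsto\nabla g^*(r,t,0)$. By Lemma 2.1, its position at time $t=r\tan s$ tends to $c(s)$ as $r\to+\infty$. Hence the lengths of these rays are unbounded.

## 4. CONSTRUCTION OF THE LEGENDRE FUNCTION.

After a translation we assume in this section that $x_0=0$, and we set $R_0=\max_{x\in K}|x|$. The conjugate of $g$ will be a convex combination of two functions. The first receives a small weight and provides a positive-definite Hessian. The second is built from a nearly optimal strategy.

**4.1. Gaussian smoothing.** Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and let $\varphi_1(y)=\mathbb E\,h(y+Z)$.

**Lemma 4.1.** *The function $\varphi_1$ is smooth, its Hessian is positive-definite, and $\varphi_1-h$ is bounded. For all $y\in\mathbb R^n$ and $d\in\mathbb S$, the curve $t\mapsto\nabla\varphi_1(y+td)$, $t\ge0$, has length at most*
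$$\mathbb E\big[\|Z\|\,\big(h(y+Z)+h(-y-Z)\big)\big].$$

*Proof.* Since $h$ is Lipschitz, $\varphi_1$ is smooth and $\varphi_1-h$ is bounded. Let $v\ne0$. The distribution $\partial_v^2h$ is a nonnegative measure. It is not zero, for otherwise $h$ would be affine on $\mathbb Rv$, whereas $h(v)+h(-v)>0$. Its convolution with the Gaussian density is $\partial_v^2\varphi_1$, which is thus positive.

Differentiating the Gaussian density and using $\mathbb EZ=0$, we get
$$\nabla\varphi_1(y+td)=\mathbb E\big[\big(h(y+Z+td)-th(d)\big)Z\big].$$
By sublinearity, $t\mapsto h(w+td)-th(d)$ is nonincreasing on $[0,\infty)$, starts at $h(w)$ and stays above $-h(-w)$. Its total variation is therefore at most $h(w)+h(-w)$. Taking $w=y+Z$ gives the bound. $\square$

By Lemma 2.2, $\varphi_1^*\in\mathcal G(\Omega)$. Lemma 4.1 and Proposition 3.1 then show that $V(\Omega,0)<+\infty$.

**4.2. From strategies to support functions.** A strategy gives points of $K$ as functions of the direction, but these need not form a gradient field. The next lemma replaces a smooth field $a$ by a gradient. The error at $d$ is controlled by the distance from $a(d)$ to any point that is almost optimal for $d$.

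**Lemma 4.2.** *Let $a:\mathbb S\to K$ be smooth and let $\beta>0$. There exist $\eta>0$ and a sublinear function $p$, smooth on $\mathbb R^n\setminus\{0\}$, such that $|p-h|\le\beta$ on $\mathbb S$ and*
$$|\nabla p(d)-a(d)|\le|b-a(d)|+\beta$$
*whenever $d\in\mathbb S$, $b\in K$ and $\langle b,d\rangle\ge h(d)-\eta$.*

*Proof.* For $x\in K$ and $y\ne0$ set
$$w(x,y)=|y|\Big(M-\tfrac12\big|x-a(y/|y|)\big|^2\Big),\qquad w(x,0)=0.$$
By homogeneity, the Hessian of $w(x,\cdot)$ at $y\in\mathbb S$ annihilates $y$. On $y^\perp$ it equals $M$ times the identity plus a term that is independent of $M$ and bounded on $K\times\mathbb S$. We fix $M$ so large that this Hessian is always positive semidefinite. Then $w(x,\cdot)$ is convex on every line that misses the origin, and by continuity it is sublinear.

Let $C$ bound $|w|$ and $|\nabla_yw|$ on $K\times\mathbb S$. Choose $\mu>0$ with $\mu C\le\beta/3$, and define the sublinear function
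$$\tilde p(y)=\max_{x\in K}\{\langle x,y\rangle+\mu w(x,y)\}.$$
Clearly $|\tilde p-h|\le\beta/3$ on $\mathbb S$. For $y\ne0$ the function being maximized is strictly concave in $x$. So the maximizer $z(y)$ is unique and continuous in $y$. By Danskin's theorem, $\tilde p$ is $\mathcal C^1$ away from the origin and
$$\nabla\tilde p(y)=z(y)+\mu\nabla_yw(z(y),y).$$

Let $d$ and $b$ be as in the statement. Comparing $z(d)$ with $b$ gives
$$\tfrac\mu2|z(d)-a(d)|^2\le\tfrac\mu2|b-a(d)|^2+\langle z(d)-b,d\rangle\le\tfrac\mu2|b-a(d)|^2+\eta.$$
With $\eta=\mu\beta^2/18$ we obtain $|\nabla\tilde p(d)-a(d)|\le|b-a(d)|+2\beta/3$.

Finally let $p(y)=\int_{SO(n)}\tilde p(Oy)\,\kappa(O)\,dO$, where $\kappa$ is a smooth probability density. This function is sublinear. It is smooth away from the origin because $SO(n)$ acts transitively on $\mathbb S$. If $\kappa$ is concentrated close enough to the identity, then $|p-\tilde p|\le\beta/3$ and $|\nabla p-\nabla\tilde p|\le\beta/3$ on $\mathbb S$. $\square$

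**Proposition 4.1.** *Let $L>V(\Omega,0)$. There exist sublinear functions $h_k$, $k\ge0$, smooth on $\mathbb R^n\setminus\{0\}$, such that on $\mathbb S$*
$$0=h_0<h_1<h_2<\cdots,\qquad h_k\to h,\qquad \sum_{k\ge1}\|\nabla h_k-\nabla h_{k-1}\|\le L.$$

*Proof.* Fix a strategy of cost $L'<L$. For a legal finite sequence $\sigma=(d_1,\dots,d_k)$, let $(x_\sigma,U_\sigma)$ be its answer, with $x_\emptyset=0$ and $U_\emptyset=\mathbb S$. Put $m=\min_{\mathbb S}h>0$ and $\beta_k=2^{-k}m/10$.

*Step 1: averaging the strategy.* We construct by induction finite sets $\Sigma_k$ of legal sequences of length $k$, and smooth functions $\omega_\sigma\ge0$ on $\mathbb S$ with $\operatorname{supp}\omega_\sigma\subseteq U_\sigma$ and $\sum_{\sigma\in\Sigma_k}\omega_\sigma=1$. At the same time we construct numbers $\eta_k>0$ and functions $p_k$. We start with $\Sigma_0=\{\emptyset\}$, $\omega_\emptyset=1$ and $\eta_1=1$.

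Suppose that $\Sigma_{k-1}$ and $\eta_k$ are known, and let $\sigma\in\Sigma_{k-1}$. Every $e\in\operatorname{supp}\omega_\sigma$ is a legal next move. The open sets
$$U_{\sigma e}\cap\Big(e+\frac{\eta_k}{2R_0}\mathbb B\Big),\qquad e\in\operatorname{supp}\omega_\sigma,$$
cover the compact set $\operatorname{supp}\omega_\sigma$. Choose a finite subcover, and multiply $\omega_\sigma$ by a smooth partition of unity subordinate to it. This writes $\omega_\sigma=\sum_e\omega_{\sigma e}$. Let $\Sigma_k$ consist of all the sequences $\sigma e$ so obtained, and set
$$a_k=\sum_{\sigma\in\Sigma_k}\omega_\sigma\,x_\sigma:\mathbb S\to K.$$
If $\omega_{\sigma e}(d)>0$, then $\langle x_{\sigma e},d\rangle\ge h(e)-R_0|d-e|\ge h(d)-\eta_k$. Hence
$$\langle a_k(d),d\rangle\ge h(d)-\eta_k,\qquad\forall d\in\mathbb S.\tag{1}$$
Now apply Lemma 4.2 to $a_k$ and $\beta_k$. Call the resulting function $p_k$ and the resulting number $\eta_{k+1}$. This completes the induction.

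Set $a_k=0$ for $k\le0$. For $0\le k\le j$ we have $a_k=\sum_{\sigma\in\Sigma_j}\omega_\sigma x_{\sigma|k}$, where $\sigma|k$ consists of the first $k$ terms of $\sigma$. Every $\sigma\in\Sigma_j$ costs at most $L'$, so by the triangle inequality
$$\sum_{k\ge1}\|a_k-a_{k-1}\|\le L'\quad\text{on }\mathbb S.\tag{2}$$
By (1), we may take $b=a_{k+1}(d)$ in Lemma 4.2. Thus
$$|\nabla p_k-a_k|\le|a_{k+1}-a_k|+\beta_k\quad\text{on }\mathbb S.\tag{3}$$

*Step 2: monotonicity.* Let $q_k=(1-2^{-k})p_k$ for $k\ge1$, and $q_k=0$ for $k\le0$. On $\mathbb S$ we have $|q_k-(1-2^{-k})h|\le\beta_k$ for $k\ge1$. It follows that $q_k\to h$, that $q_1>0$, and that
$$q_{k+1}-q_k\ge2^{-k-1}m-\beta_k-\beta_{k+1}>0,\qquad k\ge1.$$
Let $o_k=\nabla q_k-a_k$ on $\mathbb S$. By (3), $|o_k|\le|a_{k+1}-a_k|+\beta_k+2^{-k}R_0$ for $k\ge1$. By (2) and the equivalence of norms, there is a constant $B$ such that $\sum_k\|o_k\|\le B$ on $\mathbb S$.

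*Step 3: removing the errors.* For an integer $N\ge1$ let
$$h_k=\frac1N\sum_{j=k-N+1}^kq_j,\qquad k\ge0.$$
Then $h_0=0$ and $h_k\to h$. For $k\ge1$ we have $h_k-h_{k-1}=(q_k-q_{k-N})/N>0$ on $\mathbb S$. Moreover,
$$\sum_{k\ge1}\|\nabla h_k-\nabla h_{k-1}\|\le\frac1N\sum_{k\ge1}\big(\|a_k-a_{k-N}\|+\|o_k-o_{k-N}\|\big)\le L'+\frac{2B}N.$$
It remains to take $N$ large. $\square$

**4.3. Gluing.** We now build a convex function whose gradient, along the ray through $d$, runs through the polygon with vertices $\nabla h_k(d)$.

**Lemma 4.3.** *Let $L>V(\Omega,0)$. There is a convex function $\varphi_2\in\mathcal C^\infty(\mathbb R^n)$, vanishing near the origin, with the following properties.*

a. *For each $d\in\mathbb S$, $\varphi_2(td)/t\to h(d)$ and $th(d)-\varphi_2(td)\to+\infty$ as $t\to+\infty$.*

b. *For each $d\in\mathbb S$, the curve $t\mapsto\nabla\varphi_2(td)$, $t\ge0$, has length at most $L$.*

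c. *For each $\rho>0$, the lengths of the curves $t\mapsto\nabla\varphi_2(y_0+td)$, $t\ge0$, are bounded uniformly in $|y_0|\le\rho$ and $d\in\mathbb S$.*

*Proof.* Take $h_k$ from Proposition 4.1 and let $f_k=h_k-h_{k-1}$. Let $m_k=\min\{1,\min_{\mathbb S}f_k\}$, and let $A_k\ge1$ bound $|\nabla^2h_k|$ and $|\nabla^2h_{k-1}|$ on $\mathbb S$. For numbers $c_k>1$ put
$$r_k=\frac{c_k-1}{\max_{\mathbb S}f_k},\qquad r_k'=\frac{c_k+1}{\min_{\mathbb S}f_k},\qquad r_0'=0.$$
We choose the $c_k$ successively, so large that
$$r_k>r'_{k-1},\qquad r_k\ge A_k^2,\qquad r_k\ge2^kA_k/m_k.\tag{4}$$
Let $\psi:\mathbb R\to\mathbb R$ be smooth and convex, with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. Then $0\le\psi'\le1$. Define
$$\varphi_2(y)=\sum_{k\ge1}\psi\big(f_k(y)-c_k\big).$$
The $k$-th term vanishes for $|y|\le r_k$ and equals $f_k(y)-c_k$ for $|y|\ge r_k'$. So the sum is locally finite, smooth, and zero near the origin. For $r'_{k-1}<|y|<r_{k+1}$ it equals $h_{k-1}+\psi(f_k-c_k)$ up to a constant. In that region
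$$\nabla^2\varphi_2=(1-\psi')\nabla^2h_{k-1}+\psi'\,\nabla^2h_k+\psi''\,\nabla f_k\nabla f_k^{\mathsf T},\tag{5}$$
where $\psi'$ and $\psi''$ are evaluated at $f_k-c_k$. Hence $\varphi_2$ is convex.

By homogeneity, for $d\in\mathbb S$ and $t>0$,
$$\nabla\varphi_2(td)=\sum_{k\ge1}\psi'\big(tf_k(d)-c_k\big)\nabla f_k(d).$$
Each coefficient is nondecreasing in $t$ and goes from $0$ to $1$. This proves b. It also shows that $\frac d{dt}\varphi_2(td)\to\sum_kf_k(d)=h(d)$, which gives the first limit in a. For the second, write
$$th(d)-\varphi_2(td)=\sum_{k\ge1}\big[tf_k(d)-\psi(tf_k(d)-c_k)\big].$$
Each term is nonnegative and equals $c_k>1$ for large $t$, so the sum tends to $+\infty$.

For c we may use the Euclidean length. Let $y=y(t)=y_0+td$. Choose $k_0\ge1$ with $2^{k_0}>4\rho$, and set $t_0=r_{k_0}+\rho$. On $[0,t_0]$ the length is uniformly bounded because $\varphi_2$ is smooth. For $t\ge t_0$, let $k\ge k_0$ be the index with $r_k\le|y|<r_{k+1}$. The velocity is $\nabla^2\varphi_2(y)d$, and we estimate it by (5).

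For $j\in\{k-1,k\}$, homogeneity gives $\nabla^2h_j(y)y=0$, so $\nabla^2h_j(y)d=-\nabla^2h_j(y)y_0/t$. By (4), $|\nabla^2h_j(y)|\le A_k/|y|\le|y|^{-1/2}$. The first two terms of (5) thus contribute at most $\rho\,t^{-1}(t-\rho)^{-1/2}$, which is integrable on $[t_0,\infty)$.

The third term contributes
$$\psi''\big(f_k(y)-c_k\big)\langle\nabla f_k(y),d\rangle\,\nabla f_k(y)=\dot\theta_k(t)\,\nabla f_k(y),\qquad\theta_k(t):=\psi'\big(f_k(y(t))-c_k\big).$$
When $\dot\theta_k(t)\neq0$ we have $|y|\ge r_k>4\rho$. The segment from $y$ to $td$ then stays outside the ball of radius $r_k/2$. Since $\nabla f_k(td)=\nabla f_k(d)$, (4) gives
$$|\nabla f_k(y)-\nabla f_k(d)|\le\frac{4A_k\rho}{r_k}\le4\rho\,2^{-k}m_k<m_k.$$
As $\langle\nabla f_k(d),d\rangle=f_k(d)\ge m_k$, it follows that $\dot\theta_k\ge0$ on $[t_0,\infty)$. Since $0\le\theta_k\le1$, the total contribution of the index $k$ is at most $|\nabla f_k(d)|+4\rho2^{-k}$. By Proposition 4.1, the sum over $k\ge k_0$ is bounded uniformly in $d$. $\square$

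*Proof of Theorem 3.1.* Take $\varphi_2$ from Lemma 4.3 with $L=V(\Omega,0)+\varepsilon/2$. Since $\nabla\varphi_1$ maps $\mathbb R^n$ onto $\Omega$, there is $y_*$ with $\nabla\varphi_1(y_*)=0$. For $\tau\in(0,1)$ let
$$\varphi(y)=\tau\varphi_1(y_*+y)+(1-\tau)\varphi_2(y).$$
By Lemmas 4.1 and 4.3.a, $\varphi$ satisfies all the hypotheses of Lemma 2.2. So $g=\varphi^*$ is a smooth barrier in $\mathcal G(\Omega)$.

We have $\nabla\varphi(0)=0$, so the geodesic rays from $0$ are the curves $t\mapsto\nabla\varphi(td)$. Their lengths are at most $L+\tau B'$, where $B'$ is the bound of Lemma 4.1 at $y_*$. This gives a for small $\tau$.

The map $\nabla g$ is bounded on compact subsets of $\Omega$, so b follows from Lemmas 4.1 and 4.3.c. Together with Proposition 3.1, part a yields $\lambda=V$. $\square$

## 5. SHARP ESTIMATES.

**5.1. Polytopes.** Suppose that $K$ is a polytope. For every nonempty face $E$ of $K$, including $K$ itself, we define $W_E:E\to\mathbb R$ by induction on the dimension. For a vertex, $W_E=0$. Otherwise,
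$$W_E(x)=\max_{E'}\ \min_{x'\in E'}\big\{\|x-x'\|+W_{E'}(x')\big\},\tag{6}$$
where $E'$ ranges over the nonempty proper faces of $E$. These functions are Lipschitz, so the minima are attained.

**Proposition 5.1.** *If $K$ is a polytope, then $\lambda(\Omega,x_0)=W_K(x_0)$.*

*Proof.* We use two elementary properties of polytopes. First, $F(d')\subseteq F(d)$ for all $d'$ near $d$. Second, every nonempty face of $F(d)$ equals $F(d')$ for some $d'\in\mathbb S$ arbitrarily close to $d\in\mathbb S$. Write $E_0=K$ and $E_k=F(d_k)$, and consider
$$J_k=\sum_{i=1}^k\|x_i-x_{i-1}\|+W_{E_k}(x_k).$$

By the first property, the player can force $E_k\subseteq E_{k-1}$. Let the player stay put if $E_k=E_{k-1}$, and otherwise move to a minimizer in (6) for $E'=E_k$. Then $J_k$ is nonincreasing, so $V\le W_K(x_0)$.

By the second property, the adversary can always request a maximizing face in (6). Against any strategy, $J_k$ is then nondecreasing until a vertex is reached, which takes at most $n$ rounds. So $V\ge W_K(x_0)$, and Theorem 3.1 concludes the proof. $\square$

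**Corollary 5.1.** *If $K$ is a polytope and the norm is Euclidean, then $\lambda(\Omega,x_0)\le\sqrt n\,R$. For the cube, in any $\ell_p$ norm, $\lambda((-1,1)^n,x_0)\ge n$ for every base point, with equality for $x_0=0$.*

*Proof.* Let the player force nested faces and take for $x_k$ the projection of $x_0$ onto $E_k$. Since $x_k\in E_{k-1}$,
$$|x_k-x_{k-1}|^2\le|x_k-x_0|^2-|x_{k-1}-x_0|^2.$$
The squares of the moves thus add up to at most $R^2$. At most $n$ moves are nonzero, so the Cauchy–Schwarz inequality gives the first claim.

On the cube, in round $k\le n$, the adversary requests the facet of the current face on which the $k$-th coordinate equals $\pm1$. The sign is chosen so that the player's current $k$-th coordinate is at distance at least $1$ from this value. Each of these $n$ rounds costs at least $1$.

Conversely, a player who starts at $0$, forces nested faces and moves to their centers pays at most $j$ when the dimension drops by $j$. $\square$

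**Remark 5.1.** Consider the simplex of probability vectors with $n+1$ entries, inside its affine hull, with the $\ell_1$ norm and the barycenter as base point. On a face with $k$ vertices, the adversary removes the vertex of largest weight, which costs the player at least $2/k$. Moving from barycenter to barycenter costs at most $2/k$ for each vertex removed. Hence $\lambda=2\sum_{k=2}^{n+1}1/k$.

**5.2. General convex sets.** For a general set, nearby faces are only approximately nested, and the game may require infinitely many nontrivial moves. It is never harder than nested chasing, and two extra dimensions are enough to make it as hard.

**Theorem 5.1.**

a. *For every bounded open convex set $\Omega$, every $x_0\in\Omega$ and every norm, $\lambda(\Omega,x_0)\le\operatorname{ch}(K,x_0)$.*

b. *Let $D\subseteq\mathbb R^m$ be compact and convex, with $z_0\in\operatorname{int}D$. Let $\mathbb R^m$ and $\mathbb R^m\times\mathbb R^2$ carry norms such that $\|z\|\le\|(z,u)\|$. For every $\rho>0$ there is an open convex set $\Omega\subseteq D\times\rho\mathbb B$, containing $(z_0,0)$, such that $\lambda(\Omega,(z_0,0))\ge\operatorname{ch}(D,z_0)$.*

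*Proof.* By Theorem 3.1 we may replace $\lambda$ by $V$. Fix $\varepsilon>0$.

a. Fix a chasing rule in $K$, started at $x_0$, and let $C_0=K$. Given $d_k$, let $N_k$ be the open $\varepsilon2^{-k}$-neighborhood of $F(d_k)$. The player sets
$$C_k=C_{k-1}\cap\overline{N_k},\qquad U_k=\{d\in U_{k-1}\mid F(d)\subseteq N_k\}.$$
The set $U_k$ is open by upper semicontinuity. By induction, $F(d)\subseteq C_k$ for all $d\in U_k$, so $C_k$ is nonempty. The player submits $C_k$ to the rule and chooses $x_k\in F(d_k)$ within $\varepsilon2^{-k}$ of its answer. The cost exceeds that of the rule by at most $2\varepsilon$.

b. Let $Q_1,Q_2,\dots$ list the intersections of $D$ with polytopes that have rational vertices, each repeated infinitely often. To every finite sequence $s$ of positive integers we attach an open arc $I_s$ of the unit circle, with midpoint $\theta_s$. We require that the arcs $I_{sj}$, $j\ge1$, be pairwise disjoint subsets of $I_s\setminus\{\theta_s\}$, and that $\theta_{sj}\to\theta_s$ as $j\to\infty$.

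Put $D_\emptyset=D$ and $D_{sj}=D_s\cap Q_j$. Let $K$ be the convex hull of the compact set
$$T=\overline{\Big(D\times\tfrac\rho2\mathbb B\Big)\cup\bigcup_s\big(D_s\times\{\rho\theta_s\}\big)},$$
and let $\Omega=\operatorname{int}K$. If $\theta_{s'}\in I_s$, then $s'$ begins with $s$, and so $D_{s'}\subseteq D_s$. Hence the points of $T$ with second component $\rho\theta_s$ form exactly the set $D_s\times\{\rho\theta_s\}$. It follows that
$$F(0,\theta_s)=D_s\times\{\rho\theta_s\}\qquad\text{whenever }D_s\ne\emptyset.$$

Take a strategy for the face chasing game on $\Omega$. We derive from it a chasing rule in $D$, by playing the adversary. We open with the direction $(0,\theta_\emptyset)$. Suppose that the last direction played is $(0,\theta_s)$, and that the new request $C_k$ is contained in $D_s$.

Choose a set $Q$ from the list that contains $C_k$ and lies within $\varepsilon2^{-k}$ of it. Since $Q$ occurs infinitely often, there is $j$ such that $Q_j=Q$ and $(0,\theta_{sj})$ is a legal move. We play this move, and note that $C_k\subseteq D_{sj}\subseteq Q$. The first component of the player's answer lies in $Q$. The rule returns a point of $C_k$ within $\varepsilon2^{-k}$ of that component.

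The next request is again contained in $D_{sj}$, so the process continues. The cost of the rule exceeds that of the strategy by at most $2\varepsilon$. $\square$

Let $\Lambda_p(n)$ be the supremum of $\lambda(\Omega,0)$, in the $\ell_p$ norm, over all open convex sets with $0\in\Omega\subseteq B_p^n$.

**Corollary 5.2.** *Let $\Omega\subseteq\mathbb R^n$ be a bounded open convex set and let $x_0\in\Omega$.*

a. *In every norm, $\lambda(\Omega,x_0)\le nR$. Equality holds for the cube, its center and the $\ell_\infty$ norm.*

b. *In the Euclidean norm, $\lambda(\Omega,x_0)\le C\sqrt n\,R$ for an absolute constant $C$. For the cube and its center, $\lambda=\sqrt n\,R$.*

c. *For $n\ge3$ and $1\le p\le\infty$,*
$$\operatorname{ch}(B_p^{n-2},0)\le\Lambda_p(n)\le\operatorname{ch}(B_p^n,0).$$
*Hence $\Lambda_p(n)$ is of order $\max\{\sqrt n,n^{1-1/p}\}$, with constants depending at most on $p$.*

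*Proof.* Parts a and b follow from Theorem 5.1.a, Theorem 2.1 and Corollary 5.1. The upper bound in c is Theorem 5.1.a. For the lower bound, apply Theorem 5.1.b to $D=B_p^{n-2}$. The resulting set lies in $(1+2\rho)B_p^n$, so we may rescale it and let $\rho\to0$.

The order of growth follows from Theorem 2.1. For $p>2$, the upper estimate comes from the Euclidean one, because $\|x\|_p\le|x|\le n^{1/2-1/p}\|x\|_p$. $\square$

## 6. APPLICATION TO OPTIMIZATION.

In this section $g$ is the barrier given by Theorem 3.1 for some $\varepsilon>0$, and $\lambda=\lambda(\Omega,x_0)$. The function $g$ does not depend on the objectives considered below.

**6.1. Geodesic search for linear objectives.** To minimize $\langle c,\cdot\rangle$ over $K$, consider the geodesic search method of [10, Remark 5.2]. For this objective it reads
$$x^{k+1}=\nabla g^*\big(\nabla g(x^k)-t_kc\big),\qquad t_k>0.\tag{7}$$

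**Corollary 6.1.** *Suppose that $\sum_kt_k=+\infty$. For every $c\in\mathbb R^n$ and every $x^0\in\Omega$, the sequence (7) has finite length and converges to a minimizer. If $x^0=x_0$, then $\sum_k\|x^{k+1}-x^k\|\le\lambda+\varepsilon$.*

*Proof.* The case $c=0$ is trivial. Otherwise the iterates lie, in order, on the geodesic ray from $x^0$ with direction $-c/|c|$, at times tending to $+\infty$. Apply Theorem 3.1 and Lemma 2.1. $\square$

**6.2. A linear Mayer problem.** Consider the problem of minimizing $\langle c,Y(T)\rangle$ subject to $\dot Y=AY+Bu$, where $Y(0)$ is given and the control $u:[0,T]\to K$ is measurable. For $r>0$, let $u_r$ be the optimal control when the penalty $\frac1r\int_0^TD_g(u(t),x_0)\,dt$ is added to the cost.

**Corollary 6.2.** *The curve $r\mapsto u_r$ has length at most $T(\lambda+\varepsilon)$ in $L^1([0,T];(\mathbb R^n,\|\cdot\|))$. As $r\to+\infty$, it converges almost everywhere and in $L^1$ to an optimal control of the Mayer problem.*

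*Proof.* Let $d(t)=-B^{\mathsf T}e^{(T-t)A^{\mathsf T}}c$. Up to a constant, the Mayer cost equals $-\int_0^T\langle d(t),u(t)\rangle\,dt$. Minimizing pointwise, we find that for almost every $t$
$$u_r(t)=\nabla g^*\big(\nabla g(x_0)+r\,d(t)\big).$$
For fixed $t$, this is a constant or a reparametrized geodesic ray from $x_0$. So it has length at most $\lambda+\varepsilon$ and converges to a point of $F(d(t))$. Integration in $t$ gives the bound on the length, and dominated convergence gives the convergence in $L^1$. The limit is optimal because it maximizes $\langle d(t),\cdot\rangle$ over $K$ for almost every $t$. $\square$
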